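# A Short Proof of the Error Bound for Compressed Least Squares with Sampled Continuous-Time Data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Xie, Zhang, Wang and Gan on the compressed least squares (LS) algorithm for continuous-time stochastic regression with a sparse parameter and sparse sampled regressors. The theorem bounds the almost sure asymptotic estimation error in terms of a restricted isometry constant. It assumes a restricted isometry condition, an adapted Lipschitz regressor, sampling intervals with summable fourth powers, compressed persistent excitation and a suitable reconstruction radius. The proof given here applies the Cauchy–Schwarz inequality to the normal equations and Kronecker's lemma to one martingale. It uses no Lyapunov recursion, determinant estimate or martingale estimation theorem, and it allows the constant 64 in the squared radius and squared error bound to be replaced by any number larger than 1. For bounded sampling intervals, a separate short argument recovers the two excitation-free estimates of the original paper with smaller constants.

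**Keywords** Compressed excitation condition, compressed sensing, continuous-time model, least squares, normal equations, sampling data.

## 1 Introduction

In system identification and adaptive control, the regressors usually depend on past noise, so the LS algorithm has to be analyzed without independence or stationarity. Two classical approaches are available. Anderson and Taylor [1] proved strong consistency when the information matrix diverges with bounded condition number. Lai and Wei [2] needed much less excitation, at the price of a finer analysis of a stochastic Lyapunov function. The second approach has become standard in adaptive control, see, e.g., [3], and has been carried over to continuous-time models [4, 5].

When the regressors are high-dimensional and sparse, they may fail to excite all directions. One remedy, taken from compressed sensing (CS) [6], is to compress the regressors, estimate in low dimension and then reconstruct the sparse parameter. This has been studied for adaptive filters [7], distributed LS [8] and the Kalman filter [9]. Xie, Zhang, Wang and Gan [10] treated a continuous-time model observed at sampling instants. Their main result, [10, Theorem 4.4], bounds the error of the reconstructed parameter under a compressed persistent excitation condition.

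The proof in [10], which is the only one known to us, follows the second approach. It expands a Lyapunov function into six sums, applies a martingale estimation theorem twice, and estimates higher moments of the noise and a log-determinant. The excitation condition enters only at the end. However, that condition is of the type used in [1]. If it is used from the start, all one needs to know about the noise is a law of large numbers, and the errors due to compression and sampling can be bounded path by path. The contributions of this paper are as follows.

1) We prove the main theorem of [10] directly from the normal equations (Theorems 4.2 and 4.3, under Assumptions 3.1–3.4). No lemma of [10] is assumed. The only limit theorems used are the convergence of $L^2$-bounded martingales and Kronecker's lemma.

2) The proof covers the reconstruction radius of [10] and also smaller ones, so that the constant 64 in the squared error bound can be replaced by any number larger than 1.

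3) The intermediate results [10, Theorems 4.1 and 4.2] are no longer needed. Since they require no excitation and have their own interest, we also derive them from a single supermartingale, for bounded sampling intervals (Theorem 4.6). Example 5.2 shows that this restriction, implicit in [10], cannot simply be dropped.

The individual tools are known, and our contribution is to show that they suffice. The treatment of the noise in Theorem 4.2 is the classical martingale strong law [11], used in the setting of [1]. The pathwise bound on the bias is a form of the projection bound for misspecified regression [12, Lemma 8], and error bounds proportional to the size of unmodeled terms are familiar from robust adaptive control [13]. The inner product estimate in Lemma 4.1 is standard in CS [14, Chapter 6]. Lemma 2.3 and its proof are due to Candès, Romberg and Tao [6]. The exponential supermartingale in Theorem 4.6 is in the spirit of self-normalized bounds [15, 16]; see [17] for recent work relating such bounds to online regression.

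Section 2 collects the preliminaries and describes the model. Section 3 recalls the algorithm and its assumptions. The proofs are in Section 4. Section 5 gives two examples concerning the hypotheses, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Matrix Theory

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_1$ for the $\ell_1$-norm. A vector is $\ell$-sparse if at most $\ell$ of its entries are nonzero. For an index set $J$, the vector $h_J$ agrees with $h$ on $J$ and vanishes elsewhere, and $D_J$ consists of the columns of $D$ indexed by $J$.

Let $P$ be positive definite, $a=(1+x^{\mathrm T}Px)^{-1}$ and $P_+=P-aPxx^{\mathrm T}P$. Direct multiplication gives

$$
ax^{\mathrm T}Px=1-a,\qquad P_+x=aPx,\qquad P_+^{-1}=P^{-1}+xx^{\mathrm T}. \tag{1}
$$

#### 2.1.2 Stochastic Processes

We use three textbook facts. The third is needed only in Theorem 4.6.

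**Lemma 2.1** (see [18])

1) *A series $\sum_k v_k$ of martingale differences with $\sum_k\mathbb E\|v_k\|^2<\infty$ converges almost surely (a.s.).*

2) (Kronecker) *If $r_k>0$ is nondecreasing, $r_k\to\infty$ and $\sum_k v_k/r_k$ converges, then $r_n^{-1}\sum_{k=0}^n v_k\to0$.*

3) *A nonnegative supermartingale has a.s. bounded paths.*

#### 2.1.3 Compressed Sensing Theory

**Definition 2.2** The restricted isometry constant $\gamma_\ell$ of $D\in\mathbb R^{d\times m}$ is the least number such that

$$
(1-\gamma_\ell)\|v\|^2\le\|Dv\|^2\le(1+\gamma_\ell)\|v\|^2\quad\text{for all $\ell$-sparse }v.
$$

If $\gamma_{3p}+3\gamma_{4p}<2$, the following constant is positive and finite:

$$
C_p=\frac{4}{\sqrt{3(1-\gamma_{4p})}-\sqrt{1+\gamma_{3p}}}.
$$

We include the proof of the next lemma to keep the paper self-contained.

**Lemma 2.3** (see [6]) *Let $\gamma_{3p}+3\gamma_{4p}<2$, let $\theta$ be $p$-sparse, and let $\|D\theta-z\|\le C$. Every minimizer $\theta^*$ of $\|v\|_1$ subject to $\|Dv-z\|\le C$ satisfies $\|\theta^*-\theta\|\le C_pC$.*

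*Proof* Put $h=\theta^*-\theta$ and let $T$ be the support of $\theta$. From $\|\theta^*\|_1\le\|\theta\|_1$ we get $\|h_{T^c}\|_1\le\|h_T\|_1\le\sqrt p\,\|h_T\|$. Split $T^c$ into blocks $T_1,T_2,\dots$ of size $3p$ (the last possibly smaller) in decreasing order of $|h_i|$, and put $U=T\cup T_1$. Each entry of $h_{T_{j+1}}$ has modulus at most $\|h_{T_j}\|_1/(3p)$, so

$$
\sum_{j\ge2}\|h_{T_j}\|\le\frac{\|h_{T^c}\|_1}{\sqrt{3p}}\le\frac{\|h_U\|}{\sqrt3}.
$$

Hence $\|h\|^2\le\frac43\|h_U\|^2$, and

$$
2C\ge\|Dh\|\ge\Big(\sqrt{1-\gamma_{4p}}-\sqrt{(1+\gamma_{3p})/3}\Big)\|h_U\|\ge\frac{2\|h\|}{C_p}.\qquad\blacksquare
$$

### 2.2 Continuous-Time Stochastic Regression Model

The model of [10] is

$$
o_t=\int_0^t\varphi_s^{\mathrm T}\theta\,ds+n_t,\qquad t\ge0. \tag{2}
$$

Here $o_t$ is a scalar output, $\{n_t,\mathcal F_t\}$ is a standard Wiener process, and the regressor $\varphi_t\in\mathbb R^m$ is $\mathcal F_t$-adapted with locally integrable paths. The unknown parameter $\theta\in\mathbb R^m$ is $p$-sparse.

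The pair $(o_t,\varphi_t)$ is observed at prescribed instants $0=t_0<t_1<\cdots$, and every $\varphi_{t_k}$ is $3p$-sparse. We put

$$
\delta_k=t_{k+1}-t_k,\qquad\bar\delta=\sup_k\delta_k,\qquad y_k=o_{t_{k+1}}-o_{t_k},\qquad\varepsilon_k=n_{t_{k+1}}-n_{t_k}.
$$

Given $\mathcal F_{t_k}$, the variable $\varepsilon_k$ is Gaussian with mean zero and variance $\delta_k$.

## 3 Compressed LS Algorithm Based on Sampling Data

Fix a sensing matrix $D\in\mathbb R^{d\times m}$ with $d<m$, and a radius $C>0$. We restate the algorithm of [10], indexing the estimates by $k$ instead of $t_k$ and absorbing $\delta_k$ into the regressor.

**Algorithm 1** Choose $\xi_0\in\mathbb R^d$ and a positive definite $P_0\in\mathbb R^{d\times d}$. For $k=0,1,\dots$, perform the following steps.

**Step 1** (Compression) Set $x_k=\delta_kD\varphi_{t_k}$.

**Step 2** (Estimation) Set $a_k=(1+x_k^{\mathrm T}P_kx_k)^{-1}$ and

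$$
\xi_{k+1}=\xi_k+a_kP_kx_k(y_k-x_k^{\mathrm T}\xi_k),\qquad P_{k+1}=P_k-a_kP_kx_kx_k^{\mathrm T}P_k. \tag{3}
$$

**Step 3** (Reconstruction) Let $\theta_{k+1}$ minimize $\|v\|_1$ subject to $\|Dv-\xi_{k+1}\|\le C$.

By (1), $P_{n+1}^{-1}=P_0^{-1}+\sum_{k=0}^nx_kx_k^{\mathrm T}$. Define

$$
\lambda_n=\lambda_{\min}(P_{n+1}^{-1}),\qquad r_n=1+\sum_{k=0}^n\|x_k\|^2,\qquad r_{-1}=1.
$$

**Assumption 3.1** The sensing matrix satisfies $\gamma_{3p}+3\gamma_{4p}<2$.

**Assumption 3.2** The sampling intervals satisfy $\sum_{k=0}^\infty\delta_k^4<\infty$. In particular, $\bar\delta<\infty$.

**Assumption 3.3** For some constant $L$, a.s. $\|\varphi_t-\varphi_s\|\le L|t-s|$ for all $s,t\ge0$.

**Assumption 3.4** (Compressed persistent excitation) For some constant $M$, a.s. $\lambda_n\to\infty$ and $\sup_n r_n/\lambda_n\le M$.

**Remark 3.5** These are Assumptions 3.2 and 3.4–3.6 of [10], without the requirement $\sum_k\delta_k^2=\infty$, which we do not use. In [10], the Lipschitz condition and the sampling error (13) are printed with the symbol $\phi$ of the compressed regressor. That condition refers to the signal in the model, and that error is multiplied by $\theta\in\mathbb R^m$, so we read both as statements about $\varphi$. The other reading is treated in Remark 4.5 and Example 5.1.

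**Remark 3.6** Since $\lambda_n\to\infty$, the matrix $D$ has rank $d$, so Step 3 always has a solution. Also $\gamma_{4p}>0$, because $m>d$ columns in $\mathbb R^d$ cannot be orthonormal.

## 4 Performance Results of Algorithm 1

Let $\xi=D\theta$, let $e_k=\xi_k-\xi$ be the compressed estimation error, and put

$$
\kappa=\frac{\gamma_{4p}\|\theta\|}{\sqrt{1-\gamma_{4p}}}.
$$

By (2), $y_k=x_k^{\mathrm T}\xi+b_k+\varepsilon_k$, where the bias $b_k$ consists of a sensing error and a sampling error:

$$
b_k=w_k+\Delta_k^{\mathrm T}\theta,\qquad w_k=\delta_k\varphi_{t_k}^{\mathrm T}(I-D^{\mathrm T}D)\theta,\qquad\Delta_k=\int_{t_k}^{t_{k+1}}(\varphi_s-\varphi_{t_k})\,ds.
$$

Subtracting $\xi$ in (3), multiplying by $P_{k+1}^{-1}$ and using (1), we obtain

$$
P_{k+1}^{-1}e_{k+1}=P_k^{-1}e_k+x_k(b_k+\varepsilon_k). \tag{4}
$$

Summation gives the normal equations

$$
P_{n+1}^{-1}e_{n+1}=N_n+\sum_{k=0}^nx_kb_k,\qquad\text{where }N_n=P_0^{-1}e_0+\sum_{k=0}^nx_k\varepsilon_k. \tag{5}
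$$

The bias $b_k$ need not be $\mathcal F_{t_k}$-measurable. This causes no difficulty, since we only estimate it path by path.

**Lemma 4.1** *Under Assumption 3.1, $|w_k|\le\kappa\|x_k\|$. Under Assumption 3.3, $\|\Delta_k\|\le L\delta_k^2/2$.*

*Proof* The supports of $\varphi_{t_k}$ and $\theta$ lie in a set $J$ of at most $4p$ indices. The symmetric matrix $I-D_J^{\mathrm T}D_J$ has norm at most $\gamma_{4p}$, so $|w_k|\le\gamma_{4p}\delta_k\|\varphi_{t_k}\|\|\theta\|$. Since $\|x_k\|\ge\sqrt{1-\gamma_{4p}}\,\delta_k\|\varphi_{t_k}\|$, the first claim follows. The second follows by integrating $\|\varphi_s-\varphi_{t_k}\|\le L(s-t_k)$. ∎

**Theorem 4.2** *Under Assumptions 3.1–3.4,*

$$
\limsup_{n\to\infty}\|e_n\|\le\kappa\sqrt M\quad\text{a.s.}
$$

*Proof* Write $e=e_{n+1}$ and $q=(e^{\mathrm T}P_{n+1}^{-1}e)^{1/2}$. Then $\|e\|\le q/\sqrt{\lambda_n}$ and $\sum_{k=0}^n(x_k^{\mathrm T}e)^2\le q^2$. Take the inner product of (5) with $e$ and apply the Cauchy–Schwarz inequality:

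$$
q^2=e^{\mathrm T}N_n+\sum_{k=0}^n(x_k^{\mathrm T}e)b_k\le q\,\frac{\|N_n\|}{\sqrt{\lambda_n}}+q\Big(\sum_{k=0}^nb_k^2\Big)^{1/2}.
$$

By Lemma 4.1 and the triangle inequality in $\mathbb R^{n+1}$, it follows that

$$
\|e_{n+1}\|\le\frac{\|N_n\|}{\lambda_n}+\kappa\sqrt{\frac{r_n}{\lambda_n}}+\frac{L\|\theta\|}{2}\Big(\frac1{\lambda_n}\sum_{k=0}^n\delta_k^4\Big)^{1/2}. \tag{6}
$$

By Assumptions 3.2 and 3.4, the second term is at most $\kappa\sqrt M$, the third tends to zero, and the first is at most $M\|N_n\|/r_n$.

It remains to show that $N_n/r_n\to0$. The vector $x_k/r_k$ is bounded and $\mathcal F_{t_k}$-measurable, so the $x_k\varepsilon_k/r_k$ are martingale differences. Since $\|x_k\|^2=r_k-r_{k-1}$,

$$
\sum_{k=0}^\infty\mathbb E\Big\|\frac{x_k\varepsilon_k}{r_k}\Big\|^2\le\bar\delta\,\mathbb E\sum_{k=0}^\infty\Big(\frac1{r_{k-1}}-\frac1{r_k}\Big)\le\bar\delta. \tag{7}
$$

Hence $\sum_kx_k\varepsilon_k/r_k$ converges a.s. As $r_n\ge\lambda_n-\|P_0^{-1}\|\to\infty$, Kronecker's lemma gives $N_n/r_n\to0$ a.s. ∎

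The main theorem follows.

**Theorem 4.3** *Suppose that Assumptions 3.1–3.4 hold. Let $K>\sqrt M\|\theta\|$, and run Algorithm 1 with $C=K\gamma_{4p}/\sqrt{1-\gamma_{4p}}$. Then a.s., for all sufficiently large $n$,*

$$
\|\theta_{n+1}-\theta\|^2\le K^2\,\frac{C_p^2\gamma_{4p}^2}{1-\gamma_{4p}}. \tag{8}
$$

*In particular, $\|\theta_{n+1}-\theta\|^2=O\big(C_p^2\gamma_{4p}^2/(1-\gamma_{4p})\big)$ a.s.*

*Proof* Since $C>\kappa\sqrt M$, Theorem 4.2 shows that a.s. $\|D\theta-\xi_{n+1}\|\le C$ for all large $n$. Lemma 2.3 then gives $\|\theta_{n+1}-\theta\|\le C_pC$. ∎

**Remark 4.4** For $\theta\ne0$, the choice $K^2=64M\|\theta\|^2$ gives exactly the radius used in [10], and (8) becomes [10, Theorem 4.4] together with its explicit form [10, (38)]. Any number larger than 1 can replace 64. For $\theta=0$, every positive radius is allowed.

Compared with [10], the single inequality (6) replaces the Lyapunov recursion and its six sums. The telescoping sum (7) replaces both applications of the martingale estimation theorem, the higher moment bounds and the determinant calculation. The proof uses only that the $\varepsilon_k$ are martingale differences with uniformly bounded conditional variances, so the noise need not be Gaussian.

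**Remark 4.5** Theorems 4.2 and 4.3 also hold if the Lipschitz condition is placed on $\phi_t=D\varphi_t$, provided $\varphi_t$ is $3p$-sparse for every $t$. Indeed,

$$
b_k=\int_{t_k}^{t_{k+1}}\big[\varphi_s^{\mathrm T}(I-D^{\mathrm T}D)\theta+(\phi_s-\phi_{t_k})^{\mathrm T}\xi\big]\,ds.
$$

As in Lemma 4.1, the first term of the integrand has modulus at most $\kappa\|\phi_s\|$. Thus $|b_k|\le\kappa\|x_k\|+\frac12L(\kappa+\|\xi\|)\delta_k^2$, which changes only the constant in the last term of (6).

The proof of the main theorem is complete. The next result is independent of Theorems 4.2 and 4.3, and recovers the estimates of [10] that require no excitation.

**Theorem 4.6** *Suppose that Assumption 3.1 holds and $\bar\delta<\infty$. There is an a.s. finite random variable $Y$ such that, for all $n$,*

$$
\begin{aligned}
&e_{n+1}^{\mathrm T}P_{n+1}^{-1}e_{n+1}+\frac12\sum_{k=0}^na_k(x_k^{\mathrm T}e_k)^2\\
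&\qquad\le6\sum_{k=0}^n(\Delta_k^{\mathrm T}\theta)^2+6\kappa^2\sum_{k=0}^n\|x_k\|^2+6\bar\delta\log\det(P_0P_{n+1}^{-1})+Y.
\end{aligned} \tag{9}
$$

*If Assumption 3.3 also holds, then*

$$
\|e_{n+1}\|^2\le\frac{3L^2\|\theta\|^2}{2\lambda_n}\sum_{k=0}^n\delta_k^4+6\kappa^2\frac{r_n}{\lambda_n}+O\Big(\frac{1+\log r_n}{\lambda_n}\Big)\quad\text{a.s.} \tag{10}
$$

*Proof* Put $W_k=e_k^{\mathrm T}P_k^{-1}e_k$, $z_k=x_k^{\mathrm T}e_k$ and $u_k=b_k+\varepsilon_k$. Taking the inner product of (4) with $e_{k+1}=e_k+a_kP_kx_k(u_k-z_k)$ and using (1), we get

$$
W_{k+1}-W_k=-a_kz_k^2+2a_kz_ku_k+(1-a_k)u_k^2.
$$

Since $0<a_k\le1$, $2z_kb_k\le\frac13z_k^2+3b_k^2$ and $u_k^2\le3b_k^2+\frac32\varepsilon_k^2$, this yields

$$
W_{k+1}-W_k+\tfrac12a_kz_k^2\le3b_k^2+\zeta_k,\qquad\zeta_k=-\tfrac16a_kz_k^2+2a_kz_k\varepsilon_k+\tfrac32(1-a_k)\varepsilon_k^2. \tag{11}
$$

For a centered Gaussian variable $\varepsilon$ of variance $\delta$, and for $2\beta\delta<1$, completing the square gives

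$$
\mathbb E\exp(\alpha\varepsilon+\beta\varepsilon^2)=(1-2\beta\delta)^{-1/2}\exp\frac{\alpha^2\delta}{2(1-2\beta\delta)}.
$$

Let $\tau=1/(12\bar\delta)$. Apply this formula conditionally on $\mathcal F_{t_k}$, with the $\mathcal F_{t_k}$-measurable coefficients $\alpha=2\tau a_kz_k$ and $\beta=\frac32\tau(1-a_k)$. We have $1-2\beta\delta_k\ge a_k$ and $\alpha^2\delta_k/(2a_k)\le\tau a_kz_k^2/6$. Therefore

$$
\mathbb E\big[\exp(\tau\zeta_k)\mid\mathcal F_{t_k}\big]\le a_k^{-1/2}.
$$

So $Z_n=\prod_{k=0}^na_k^{1/2}\exp(\tau\zeta_k)$ is a positive supermartingale, and $Z^*=\sup_nZ_n$ is a.s. finite. Because $a_k^{-1}=\det(I+P_kx_kx_k^{\mathrm T})=\det(P_kP_{k+1}^{-1})$, taking logarithms gives

$$
\sum_{k=0}^n\zeta_k\le6\bar\delta\log\det(P_0P_{n+1}^{-1})+12\bar\delta\log Z^*.
$$

Now sum (11) and use $b_k^2\le2(\Delta_k^{\mathrm T}\theta)^2+2\kappa^2\|x_k\|^2$. This proves (9) with $Y=W_0+12\bar\delta\log Z^*$.

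Finally, (10) follows from (9), Lemma 4.1, $W_{n+1}\ge\lambda_n\|e_{n+1}\|^2$ and $\det P_{n+1}^{-1}\le(\|P_0^{-1}\|+r_n)^d$. ∎

**Remark 4.7** Inequalities (9) and (10) are [10, Theorems 4.1 and 4.2], with the constants 7 and 63 both replaced by 6 and with $\frac12+o(1)$ replaced by $\frac12$. In [10], bounded terms such as $Y$ are absorbed into the $O$-term. The condition $\bar\delta<\infty$ is not listed in those two statements, but their proof uses it to bound the conditional moments of the noise uniformly in $k$. It holds automatically under Assumption 3.2.

## 5 Two Examples

These examples justify the way we have read the hypotheses of [10] in Remarks 3.5 and 4.7.

**Example 5.1** Suppose that sparsity is required only at the sampling instants. Then Lipschitz continuity of $D\varphi_t$ cannot replace Assumption 3.3.

Take any system satisfying Assumptions 3.1–3.4, with $\theta$ a coordinate vector outside the row space of $D$. Such a vector exists since $d<m$. Choose $v\in\ker D$ with $v^{\mathrm T}\theta=1$. Replace $\varphi_t$ by $\varphi_t+f(t)v$, where $f$ is, on each $[t_k,t_{k+1}]$, a tent function vanishing at the endpoints with integral $c_k$.

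Neither $D\varphi_t$ nor any $\varphi_{t_k}$ changes, but $\xi_{n+1}$ is shifted by $P_{n+1}\sum_{k=0}^nx_kc_k$. Whenever $x_n\ne0$, which happens infinitely often, an $\mathcal F_{t_n}$-measurable choice of $c_n$ makes the norm of this shift at least $n$. The original estimates are a.s. bounded by Theorem 4.2, so the new $\xi_n$ are unbounded. Since $\|D\theta_n-\xi_n\|\le C$, the new $\theta_n$ are unbounded too.

**Example 5.2** The logarithmic bounds can fail when $\bar\delta=\infty$.

Let $D$ have rank $d$ and satisfy Assumption 3.1, and take $\theta=0$, $\xi_0=0$ and $\delta_k=k+1$. Let $\varphi_{t_k}$ run cyclically through the coordinate vectors of $\mathbb R^m$, with linear interpolation in between. Then Assumption 3.3 holds and $b_k=0$.

By (5), $e_{n+1}$ is a centered Gaussian vector with covariance

$$
P_{n+1}\Big(\sum_{k=0}^n\delta_kx_kx_k^{\mathrm T}\Big)P_{n+1}.
$$

All eigenvalues of $P_{n+1}^{-1}$ have exact order $n^3$, and those of the middle factor have exact order $n^4$. Those of the covariance therefore have exact order $n^{-2}$, so $\lambda_n\|e_{n+1}\|^2/\log n\to\infty$ in probability. A remainder $O(\log\det P_{n+1}^{-1})$ in (9), or the bound (10), would instead give $\lambda_n\|e_{n+1}\|^2=O(\log n)$ a.s.

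## 6 Concluding Remarks

Under Assumptions 3.1–3.4, the error bound of Xie, Zhang, Wang and Gan follows from the normal equations, the Cauchy–Schwarz inequality, a martingale law of large numbers and the standard reconstruction lemma. As in [10], the bound does not assert consistency, and choosing the radius requires an upper bound on $\sqrt M\|\theta\|$. It would be interesting to know whether the same argument shortens the analysis of the distributed algorithm in [8], where the information matrices are also averaged over a network.
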